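\documentclass[11pt,leqno]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mydef}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\title{Drift and Chaos in the Ensemble Kalman Inversion\\ near Non--Injective Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
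\maketitle

\begin{abstract}
For a linear forward model and an ensemble spanning the control space, the deterministic Ensemble Kalman Inversion (EKI) converges to a least--squares solution. Armbruster, Herty and Visconti argued that its degenerate equilibria make it sensitive to perturbations of the model. We prove that convergence is robust under small nonlinear perturbations of a nonzero linear model if and only if that model is injective, and we describe what can replace it. Suppose that the model is not injective and that the data lie outside its range. Then an arbitrarily small smooth perturbation, which keeps the minimizers and the Polyak--\L{}ojasiewicz inequality, sends the ensemble mean to infinity from almost every initial ensemble. Other such perturbations make the mean follow, from an open set of ensembles and in logarithmic time, an arbitrarily good approximation of any prescribed flow in a trapping region of the set of minimizers, up to rescaling. This gives limit cycles if the kernel has dimension at least two, and strange attractors if it has dimension at least three. These results hold for the iteration with any fixed step size and for its continuous limit. For every non--injective model, including surjective ones, we also realize prescribed flows in the observed variables, in continuous time and on a null set of ensembles. A relaxation term introduced by the above authors restores robustness of the continuous limit.
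\end{abstract}

\paragraph{Mathematics Subject Classification (2020)} 37N40, 37D45, 65N21, 93E11

\paragraph{Keywords} Ensemble Kalman inversion, inverse problems, structural instability, realization of vector fields, strange attractors

\section{Introduction}

This paper concerns the long--time behavior of the Ensemble Kalman Inversion (EKI), a derivative--free particle method for inverse problems introduced in~\cite{ILS}. Given a forward model $\G:\R^d\to\R^K$ and noisy data $y\in\R^K$, one looks for a control $u$ minimizing
\begin{equation}\label{eq:Phi}
\Phi(u)=\tfrac12|y-\G(u)|^2 ,
\end{equation}
where the noise covariance has been absorbed into $\G$ and $y$. The method moves $J$ controls by means of their empirical covariances and returns their mean. We consider the deterministic version, with $J\ge d+1$ members.

For a linear model $\G(u)=Gu$ the dynamics is completely understood, in continuous time~\cite{SS,HV,BW} and in discrete time~\cite{QB}. The continuous limit is a preconditioned gradient flow for~\eqref{eq:Phi}. The mean converges to a minimizer whether or not $G$ is injective. For nonlinear models, the convergence theorems of~\cite{CT,We} rest on the Tikhonov regularization of~\cite{CST}. It forces the ensemble to collapse, so that the EKI is again close to a gradient method. The known inconsistency of the nonlinear method concerns its relation to the Bayesian posterior~\cite{ESS,DLL}. Recent work counteracts premature collapse by inertia, repulsion or inflation~\cite{HPV,CHMW}.

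Our starting point is the paper of Armbruster, Herty and Visconti~\cite{AHV}. Extending~\cite{HV}, they show that the moment equations of the linear EKI have a continuum of non--hyperbolic equilibria. They conclude that the method is structurally unstable and thus very sensitive to changes of the model. They trace the problem to terms lost in the continuous limit, and they propose a remedy made of a covariance inflation and a relaxation term. Their analysis is linear, and the moment equations do not close otherwise. The question behind it is therefore left open: \emph{what can an arbitrarily small nonlinearity in the forward model do to the EKI?}

We show that for non--injective $G\neq0$ it can produce essentially arbitrary dynamics. The main results concern data $y\notin\ran G$, which is the generic case whenever $G$ is not surjective. We use perturbations that leave the set of minimizers unchanged and under which the gradient flow of $\Phi$ still converges exponentially. The ensemble approaches the minimizers, but then drifts along them as a rigid body on the time scale $\log t$. Theorem~\ref{th:drift} identifies the law of this drift, and it has two consequences.

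First, one explicit perturbation sends the mean to infinity from \emph{almost every} initial ensemble (Theorem~\ref{th:escape}). The smallest instance is
\[
\G(x,z)=\bigl(x,\ \eps(e^{-x^2}-1)\bigr),\qquad y=(0,1),
\]
with any fixed $J\ge3$ and small $\eps>0$. Second, the drift is universal. Take almost any initial ensemble, and any vector field on $\ker G$ with a trapping region. There are arbitrarily small perturbations for which the mean follows a rescaled copy of this field, to any prescribed $C^r$ accuracy, from all nearby ensembles (Theorem~\ref{th:universal}). In particular the limit set of the mean can be a closed curve if $\dim\ker G\ge2$, and a strange attractor if $\dim\ker G\ge3$ (Corollary~\ref{co:chaos}). Both results hold for every step size, so this sensitivity is not caused by the continuous limit.

Surjective models require other constructions. When such a model has a kernel, the method can stall away from the solutions for open sets of perturbations and ensembles (Proposition~\ref{pr:stall}). In continuous time, and on a null set of ensembles, the observed variables can also follow a prescribed flow, and the misfit can tend to infinity (Theorem~\ref{th:exact}). Altogether, convergence is robust exactly for the injective models (Theorem~\ref{th:iff}). The relaxation term of~\cite{AHV}, introduced there for acceleration, makes the continuous limit robust at every linear model.

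Showing that a class of equations is complicated by realizing arbitrary vector fields in it is a classical strategy; see Smale~\cite{Sm} and, for realization on center manifolds, Pol\'a\v{c}ik~\cite{Po}. Slow motion along a manifold of minimizers is known for stochastic gradient methods, where it is driven by noise~\cite{Ka,LWA}. Here it is deterministic and comes from the shape of the ensemble. Our two convergence statements follow the approach of Weissmann~\cite{We}, and serve to delimit the instability. We know of no earlier result on persistent oscillation or chaos of the EKI.

The paper is organized as follows. Section~\ref{sec:prelim} recalls the method and treats the robust cases. Section~\ref{sec:destab} derives the drift law and its consequences. Section~\ref{sec:surj} covers surjective models and completes the characterization of robustness. Section~\ref{sec:concl} discusses the scope of the results.

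\section{Preliminaries on the Ensemble Kalman Inversion}\label{sec:prelim}

\subsection{Formulation of the Method}

Throughout, $J\ge d+1$. For families $a=(a^j)_{j=1}^J$ and $b=(b^j)_{j=1}^J$ we write
\[
\bar a=\frac1J\sum_j a^j,\qquad \tilde a^j=a^j-\bar a,\qquad
C_{ab}=\Cov(a,b)=\frac1J\sum_j\tilde a^j(\tilde b^j)^T .
\]
For an ensemble $U=(u^j)$ we set $\G^j=\G(u^j)$, $C=C_{uu}$ and $M=C_{u\G}$. The EKI with step size $h\ge0$ is
\begin{equation}\label{eq:EKI}
\dot u^j=MT\,(y-\G(u^j)),\qquad T=(I+hC_{\G\G})^{-1}.
\end{equation}
For $h>0$ the dot denotes the difference quotient $\dot a(t)=(a(t+h)-a(t))/h$, and~\eqref{eq:EKI} is the usual iteration. For $h=0$ it denotes the derivative, and~\eqref{eq:EKI} is the continuous limit. \emph{Unless stated otherwise, $h\ge0$ is arbitrary and fixed.} The initial time is $t=1$. We also consider the relaxed flow
\begin{equation}\label{eq:relaxed}
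\dot u^j=M(y-\G(u^j))+\beta C\tilde u^j,\qquad h=0,\quad\beta<0,
\end{equation}
which is the method of~\cite{AHV} without inflation. Equation~\eqref{eq:EKI} commutes with invertible affine changes of the control and with orthogonal changes of the data.

We call an ensemble \emph{admissible} if $C>0$. Almost every ensemble is admissible, and the property is preserved. Indeed, the $d\times J$ matrix $E=(\tilde u^j)$ satisfies $\dot E=-ES$ if $h=0$, and $E(t+h)=E(I+hS)^{-1}$ if $h>0$, where $JS_{ij}=\tilde\G^i\cdot\tilde\G^j-\beta\,\tilde u^i\cdot\tilde u^j$. Here and below $\beta=0$ for~\eqref{eq:EKI}.

\subsection{Perturbations of a Linear Model}

Let $C_b^\infty$ be the space of smooth maps which are bounded together with each of their derivatives. We study
\[
\G(u)=Gu+f(u),\qquad 0\ne G\in\R^{K\times d},\quad f\in C_b^\infty .
\]
To exclude failures caused by the objective itself, we use the Polyak--\L{}ojasiewicz inequality
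\begin{equation}\label{eq:PL}
|\nabla\Phi|^2\ge\mu_0(\Phi-\inf\Phi)\quad\text{on }\R^d,\quad\text{for some }\mu_0>0 .
\end{equation}
It implies that the gradient flow of $\Phi$ converges exponentially to a minimizer~\cite{Pol}.

\begin{mydef}
A dynamics is robust at $(G,y)$ if there are $r\in\mathbb N$ and $\eps>0$ with the following property. Whenever $\|f\|_{C^r}\le\eps$ and~\eqref{eq:PL} holds, the mean $\bar u(t)$ converges to a minimizer of $\Phi$ for almost every initial ensemble.
\end{mydef}

Constants $c$ may change from line to line. They may always depend on $G,y,J,h,\beta$.

\subsection{Collapsing Ensembles}

\begin{lemma}\label{le:collapse}
Consider~\eqref{eq:EKI} or~\eqref{eq:relaxed}, and suppose that $\mu=\lambda_{\min}(G^TG)-\beta>0$. There are $\eps_0,c>0$ such that, if $0<\eps\le\eps_0$ and $\|f\|_{C^2}\le\eps$, every admissible solution is global and satisfies, for all sufficiently large $t$,
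\begin{equation}\label{eq:collapse}
\frac1{ct}I\le C\le\frac ctI,\qquad
|\dot{\bar u}+C\nabla\Phi(\bar u)|\le c\eps t^{-3/2}\bigl(1+|y-\G(\bar u)|\bigr).
\end{equation}
If $\beta=0$ and $\bar u\to u^*$, then $(tC)^{-1}\to2D\G(u^*)^TD\G(u^*)$.
\end{lemma}

\begin{proof}
Put $A=M^TC^{-1}$ and $V=\tr C$. Using $hC_{\G\G}=T^{-1}-I$ we compute
\[
\dot C=-M(T+T^2)M^T+2\beta C^2=-CHC,\qquad H=A^T(T+T^2)A-2\beta I .
\]
Thus $V$ decreases. It follows that $M$ is bounded and that the solution is global. In the Frobenius norm we have $|M-CG^T|_F\le\eps V$, and hence
\[
\bigl(|M|_F^2+|\beta||C|_F^2\bigr)^{1/2}\ge\sqrt\mu\,|C|_F-\eps V\ge\tfrac12\sqrt{\mu/d}\;V .
\]
Since $|C_{\G\G}|\le cV$, this gives $\dot V\le-\frac{\mu}{2d}(1+chV)^{-2}V^2$. Therefore $V\to0$ and $\limsup tV\le2d/\mu$.

The rate of change of $C^{-1}$ is $H(I-hCH)^{-1}$. For $h>0$ we have $|C^{1/2}HC^{1/2}|\le2|ACA^T|\le2|C_{\G\G}|=O(1/t)$. So in all cases this rate lies between $H$ and $(1+O(1/t))H$. From $C_{fu}C^{-1}C_{uf}\le C_{ff}$ we get $|A-G|_F^2\le\eps^2V\tr C^{-1}$. Thus $N=\tr C^{-1}$ satisfies, for small $\eps$ and large $t$,
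\[
\dot N\le c+5\eps^2VN\le c+\frac N{2t}.
\]
Hence $N\le2ct+O(\sqrt t)$, which proves the bounds on $C$.

Taylor's formula now gives $|M-CD\G(\bar u)^T|\le c\eps t^{-3/2}$ and $\bar\G=\G(\bar u)+O(1/t)$. Together with $T=I+O(1/t)$, this proves the second estimate. It also shows that $A=D\G(\bar u)+O(t^{-1/2})$, which yields the last assertion.
\end{proof}

\begin{proposition}\label{pr:stable}
Let $\|f\|_{C^2}$ be sufficiently small. Every admissible solution collapses to a minimizer of $\Phi$ in each of the following cases:
\begin{itemize}
\item[(i)] the dynamics is~\eqref{eq:EKI} and $G$ is injective;
\item[(ii)] the dynamics is~\eqref{eq:relaxed} and~\eqref{eq:PL} holds.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By coercivity there is a minimizer $u^*$, and $|\G(u^*)-y|\le|y|+\eps$. The identity
\[
\nabla\Phi(u)=D\G(u)^T(\G(u)-\G(u^*))+(D\G(u)-D\G(u^*))^T(\G(u^*)-y)
\]
gives $|\nabla\Phi(u)-G^TG(u-u^*)|\le c\eps|u-u^*|$. By~\eqref{eq:collapse} and Young's inequality, $L=|G(\bar u-u^*)|^2$ satisfies $\dot L\le-L/(ct)+ct^{-2}$ for small $\eps$ and large $t$. So $L\to0$.

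(ii) By~\eqref{eq:collapse} and Young's inequality, for large $t$,
\[
\frac{\dd}{\dd t}\Phi(\bar u)\le-\frac1{ct}|\nabla\Phi(\bar u)|^2+ct^{-2}(1+\Phi(\bar u)).
\]
Hence $\Phi(\bar u)$ is bounded, and~\eqref{eq:PL} gives $\Phi(\bar u)-\inf\Phi=O(t^{-a})$ for some $a\in(0,1)$. Integration yields $\int_\tau^{2\tau}|\nabla\Phi(\bar u)|^2\,\dd t/t=O(\tau^{-a})$. By the Cauchy--Schwarz inequality, $\int_\tau^{2\tau}|\dot{\bar u}|\,\dd t=O(\tau^{-a/2})$. Summing over dyadic $\tau$ shows that $\bar u$ converges, and the limit is a minimizer.
\end{proof}

\section{Destabilization of the Dynamics}\label{sec:destab}

In this section we assume
\begin{equation}\label{eq:H}
k=\operatorname{rank}G\ge1,\qquad n=d-k\ge1,\qquad \rho=\dist(y,\ran G)>0 .
\end{equation}
Write $y=y_0+\rho\nu$, with $y_0\in\ran G$ and a unit vector $\nu\perp\ran G$. We use affine coordinates $u=(x,z)\in\R^k\times\R^n$, where $x$ represents $Gu-y_0$ in an orthonormal basis of $\ran G$. The minimizers of the linear problem form the set $\{x=0\}$. We consider the models
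\begin{equation}\label{eq:model}
\G(u)=Gu+\eps q(u)\nu,\qquad q\in C_b^\infty,\quad q(0,z)=0,\quad \nabla_xq(0,z)=0 .
\end{equation}
After dropping components that vanish identically, $y-\G(u)=(-x,\rho-\eps q)$. By Taylor's formula $q=x^TB(x,z)x$ with a symmetric matrix $B\in C_b^\infty$. We set
\[
q_2(x,z)=x^TB(0,z)x .
\]

For small $\eps$ these perturbations are harmless for the minimization problem. Indeed $|q|\le c\min\{1,|x|^2\}$ and $|\nabla_xq|\le c|x|$, so that
\[
\tfrac14|x|^2\le\Phi-\tfrac12\rho^2\le|x|^2,\qquad|\nabla_x\Phi|\ge\tfrac12|x| .
\]
Thus \emph{the minimizers are still the points of $\{x=0\}$, and~\eqref{eq:PL} holds.}

\subsection{The Standardized Ensemble}

We use coordinates in which the linear dynamics is trivial; compare the explicit solutions in~\cite{BW,QB}. When $C_{xx}>0$, let
\begin{equation}\label{eq:coords}
P=C_{xx}^{-1},\qquad\Lambda=C_{zx}P,\qquad
w^j=(\omega^j,\zeta^j)=(P^{1/2}x^j,\ z^j-\Lambda x^j).
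\end{equation}
The family $w=(w^j)$ lies in the manifold
\[
\cM=\{w\in\R^{dJ}:\ C_{\omega\omega}=I,\ C_{\zeta\omega}=0\}.
\]
The map $U\mapsto(w,\Lambda,P)$ is a diffeomorphism onto $\cM\times\R^{n\times k}\times\{P>0\}$.

Put $\sigma=t^{-1/2}\le1$ and $Q=P/t$. Fix a region in which $\omega,\tilde\zeta,\Lambda,Q,Q^{-1}$ are bounded; no bound on $\bar\zeta$ is required. We write $\cO$ for any smooth function of $(\sigma,\eps,w,\Lambda,Q)$ whose derivatives of each order, including order zero, are bounded on a slightly larger region, for $\sigma\in[0,1]$ and small $\eps$. Such functions are Lipschitz on the given region.

\begin{lemma}\label{le:normal}
For the model~\eqref{eq:model}, equation~\eqref{eq:EKI} takes the form
\begin{equation}\label{eq:normal}
\begin{gathered}
\dot P=2I+hP^{-1}+\eps\sigma^2\cO,\qquad \dot\Lambda=\eps\sigma^3\cO,\\
\dot w^j=\eps\rho\sigma^2\Cov\bigl(w,q_2(Q^{-1/2}\omega,\zeta)\bigr)+\eps\sigma^3\cO .
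\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Freeze the current values of $\sigma$ and $\Lambda$, and use the linear coordinates $v=(\xi,\zeta)=(x/\sigma,z-\Lambda x)$ on $\R^d$. Then $\xi^j=Q^{-1/2}\omega^j$, $C_{\xi\xi}=Q^{-1}$ and $C_{\zeta\xi}=0$. Moreover $q(u^j)=\sigma^2\hat q^j$ with $\hat q^j=q_2(\xi^j,\zeta^j)+\sigma\cO$. With $S=(I+h\sigma^2Q^{-1})^{-1}$ we obtain
\[
C_{v\G}=\begin{pmatrix}\sigma Q^{-1}&\eps\sigma^2C_{\xi\hat q}\\0&\eps\sigma^2C_{\zeta\hat q}\end{pmatrix},\qquad
T=\begin{pmatrix}S&0\\0&1\end{pmatrix}+\eps\sigma^3\cO,\qquad
y-\G^j=\begin{pmatrix}-\sigma\xi^j\\\rho-\eps\sigma^2\hat q^j\end{pmatrix}.
\]
Multiplying gives
\begin{equation}\label{eq:three}
\dot v^j=(-\sigma^2Q^{-1}S\xi^j,\,0)+\eps\rho\sigma^2C_{v\hat q}+\eps\sigma^4\cO .
\end{equation}
For any ensemble expressed in the frozen coordinates, set $\hat Q=C_{\xi\xi}^{-1}$ and $\hat\Lambda=C_{\zeta\xi}\hat Q$. The three quantities~\eqref{eq:coords} of that ensemble are
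\[
\sigma^{-2}\hat Q,\qquad\Lambda+\sigma^{-1}\hat\Lambda,\qquad(\hat Q^{1/2}\xi^j,\ \zeta^j-\hat\Lambda\xi^j).
\]

We add the three terms of~\eqref{eq:three} in turn. We describe the case $h>0$; the case $h=0$ is its infinitesimal version. The first term replaces $\xi^j$ by $S\xi^j$. Since $S$ commutes with $Q$, it leaves $w$ and $\Lambda$ unchanged and replaces $P$ by $S^{-2}P=P+2hI+h^2P^{-1}$. The second term is a common translation. It leaves $P$ and $\Lambda$ unchanged and contributes
\[
\eps\rho\sigma^2\bigl(S^{-1}Q^{1/2}C_{\xi\hat q},\,C_{\zeta\hat q}\bigr)=\eps\rho\sigma^2C_{w\hat q}+\eps\sigma^4\cO
\]
to $\dot w^j$. Finally, $w,\hat Q,\hat\Lambda$ are smooth functions of $(v^j)$. By the integral form of Taylor's formula, the third term contributes $\eps\sigma^4\cO$ to their rates of change. This proves~\eqref{eq:normal}.
\end{proof}

\subsection{The Drift Law}

Setting $Q=2I$ and $s=\eps\log t$ in~\eqref{eq:normal} leads to the \emph{drift equation}
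\begin{equation}\label{eq:drift}
\frac{\dd w^j}{\dd s}=\frac\rho2\Cov\bigl(w,q_2(w)\bigr),\qquad j=1,\dots,J .
\end{equation}
All members have the same velocity, so the flow $\phi_s$ of~\eqref{eq:drift} preserves $\tilde w$ and $\cM$. We now show that it describes the EKI for all time.

\begin{theorem}\label{th:drift}
Assume~\eqref{eq:H} and~\eqref{eq:model}. Let $\cD\subset\cM$ be closed and positively invariant under~\eqref{eq:drift}, with $\omega$ and $\tilde\zeta$ bounded on $\cD$. Let $\eta\in(0,1)$. For $t_0\ge1$, let $\cU_{t_0}$ be the open set of ensembles with
\[
\dist(w,\cM\setminus\cD)>\eta,\qquad|\Lambda|<\eta^{-1},\qquad\eta I<P/t_0<\eta^{-1}I .
\]
There are $\eps_0,c>0$, independent of $t_0$, such that for $0<\eps\le\eps_0$ there is a map $W:\cU_{t_0}\to\cD$ with the following properties.
\begin{itemize}
\item[(i)] The solution of~\eqref{eq:EKI} with $U(t_0)=U\in\cU_{t_0}$ is global, and
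\[
|w(t)-\phi_{\eps\log(t/t_0)}(W(U))|\le c\eps(t_0/t)^{1/2},\qquad
|u^j(t)-(0,\zeta^j(t))|\le ct^{-1/2}.
\]
\item[(ii)] The preimage under $W$ of a null subset of $\cM$ is a Lebesgue null set.
\end{itemize}
\end{theorem}

\begin{proof}
Multiply the right--hand side of~\eqref{eq:drift} by a compactly supported cutoff in $(\omega,\tilde\zeta)$ which equals one within distance $2$ of $\cD$. We obtain a field $F\in C_b^\infty(\R^{dJ})$. Its flow preserves $\cM$ and agrees with $\phi_s$ on $\cD$ for $s\ge0$, so we denote it by $\phi_s$ as well. It satisfies $|D\phi_s|+|D^2\phi_s|\le ce^{c|s|}$. We first argue for as long as
\begin{equation}\label{eq:boot}
\dist(w,\cD)\le1,\qquad|\Lambda|\le\frac2\eta,\qquad\frac\eta2I\le Q\le\Bigl(4+\frac{1+h}\eta\Bigr)I .
\end{equation}

\emph{Step 1: the covariances.} For small $\eps$, Lemma~\ref{le:normal} gives $\dot P\ge I$, hence $Q\ge\eta I$, and then $\dot P\le(3+h/\eta)I$. It also gives $|\Lambda(t)-\Lambda(t_0)|\le c\eps$. So the bounds on $\Lambda$ and $Q$ in~\eqref{eq:boot} remain strict. Since $|\dot P-2I|\le c/t$, we also have $|Q-2I|\le c(t_0/t)^{1/2}$.

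\emph{Step 2: dependence on the data.} For two solutions, write $\delta$ for differences and set $\Delta=|\delta w|+|\delta\Lambda|+|\delta P|/t_0$. Then $|\delta Q|\le(t_0/t)\Delta$ and $|\delta(P^{-1})|\le ct^{-2}|\delta P|$. Hence~\eqref{eq:normal} gives $\dot\Delta\le c(\eps t^{-1}+t^{-2})\Delta$, and so $\Delta(t)\le c(t/t_0)^{c\eps}\Delta(t_0)$. The last equation of~\eqref{eq:normal} reads
\begin{equation}\label{eq:w}
\dot w=\frac\eps t\bigl(F(w)+R\bigr),
\end{equation}
where $R$ is a sum of $\sigma\cO$ and of entries of $Q-2I$ multiplied by functions $\cO$. Therefore
\begin{equation}\label{eq:R}
|R|\le c(t_0/t)^{1/2},\qquad|\delta R|\le c(t_0/t)^{1/2-c\eps}\Delta(t_0).
\end{equation}
If $h>0$, interpolate $w$ linearly in $\R^{dJ}$ between grid times. On each interval $[t',t'+h]$, equation~\eqref{eq:w} then holds with a true derivative and with the remainder
\[
\frac t{t'}\bigl(F(w(t'))+R(t')\bigr)-F(w(t)).
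\]
This remainder still satisfies~\eqref{eq:R}. Indeed $t/t'=1+O(1/t)$, while the increment $w(t)-w(t')$ is $O(1/t)$ and its difference between two solutions is $O(\Delta(t')/t)$.

\emph{Step 3: the asymptotic phase.} Let $s(t)=\eps\log(t/t_0)$ and $W_t=\phi_{-s(t)}(w(t))$. Then
\[
\frac{\dd W_t}{\dd t}=\frac\eps tD\phi_{-s(t)}(w(t))R .
\]
For small $\eps$, the estimates above give
\begin{equation}\label{eq:W}
\Bigl|\frac{\dd W_t}{\dd t}\Bigr|\le\frac{c\eps}t\Bigl(\frac{t_0}t\Bigr)^{1/3},\qquad
\Bigl|\delta\frac{\dd W_t}{\dd t}\Bigr|\le\frac{c\eps}t\Bigl(\frac{t_0}t\Bigr)^{1/3}\Delta(t_0).
\end{equation}
In particular $|W_t-w(t_0)|\le c\eps<\eta$. At grid times (at all times if $h=0$) we have $W_t\in\cM$, hence $W_t\in\cD$, and hence $w(t)=\phi_{s(t)}(W_t)\in\cD$. By continuity if $h=0$, and by induction if $h>0$, the bounds~\eqref{eq:boot} hold forever.

By~\eqref{eq:W} the limit $W=\lim W_t\in\cD$ exists. Differentiating $\tau\mapsto\phi_{s(t)-s(\tau)}(w(\tau))$ gives
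\[
|w(t)-\phi_{s(t)}(W)|\le c\eps\int_t^\infty(\tau/t)^{c\eps}(t_0/\tau)^{1/2}\frac{\dd\tau}\tau\le c\eps(t_0/t)^{1/2}.
\]
Since $x^j=P^{-1/2}\omega^j$ and $z^j=\zeta^j+\Lambda x^j$, assertion~(i) follows.

Finally, by~\eqref{eq:W}, the map $(w,\Lambda,P/t_0)\mapsto(W,\Lambda,P/t_0)$ on initial data differs from the identity by a map with Lipschitz constant $c\eps<1$. It is therefore injective with a Lipschitz inverse. This proves~(ii).
\end{proof}

\begin{remark}
If the empirical distribution of $w$ is replaced by a Gaussian, integration by parts turns $\Cov(w,q_2(w))$ into $C_{ww}\nabla_{\bar w}\mathbb E\,q_2(w)$, which is a gradient. The phenomena below come from higher moments of the ensemble, and a Gaussian closure of the moment equations does not see them.
\end{remark}

\subsection{Escape to Infinity}

\begin{theorem}\label{th:escape}
Assume~\eqref{eq:H} and take $q=e^{-|x|^2}-1$ in~\eqref{eq:model}. There is $\eps_0>0$ such that, for every $\eps\in(0,\eps_0]$ and almost every initial ensemble, there are $z_\infty\in\R^n$ and $v\in\R^n\setminus\{0\}$ with
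\[
\bar u(t)=(0,\ z_\infty+\eps v\log t)+O(t^{-1/2}).
\]
\end{theorem}

\begin{proof}
Here $q_2=-|\omega|^2$. On $\cM$, the drift equation becomes
\[
\frac{\dd\bar\omega}{\dd s}=-\rho\bar\omega-\frac\rho2\Cov(\omega,|\tilde\omega|^2),\qquad
\frac{\dd\bar\zeta}{\dd s}=v(w):=-\frac\rho2\Cov(\zeta,|\tilde\omega|^2).
\]
Both covariances are constant along orbits, and the first one is bounded on $\cM$. Thus
\[
\cD=\{w\in\cM:\ |\bar\omega|\le R_0+1,\ \max_j|\tilde\zeta^j|\le2\}
\]
is positively invariant for all large $R_0$.

We claim that $\{v=0\}$ is null in $\cM$. For fixed $\omega$, the map $v$ is linear on $\{\zeta:C_{\zeta\omega}=0\}$. It vanishes identically only if $|\tilde\omega^j|^2$ is an affine function of $\omega^j$, that is, only if the $\omega^j$ lie on a sphere. This is an algebraic condition on the analytic manifold $\{C_{\omega\omega}=I\}$, which is connected because $J\ge k+2$. The condition fails when one member is at the mean. The claim follows by Fubini's theorem.

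Next we show that every admissible solution reaches the regime of Theorem~\ref{th:drift}. The $x^j$ solve a closed EKI, whose model $x\mapsto(x,\eps q(x))$ has an injective linear part. Proposition~\ref{pr:stable} and Lemma~\ref{le:collapse} give $\bar x\to0$ and $Q\to2I$. Since $\nabla_x\Phi=(1+2\eps\rho)x+O(|x|^3)$, estimate~\eqref{eq:collapse} shows that $a=\sqrt t\,|\bar x|$ satisfies, for large $t$,
\[
\dot a\le-\frac{\eps\rho}{2t}a+\frac{c\eps}t .
\]
Hence eventually $|\bar\omega|<R_0$, where $R_0$ can be chosen independently of $\eps$ and of the solution. The dynamics commutes with $z\mapsto z/N$. So there are a time $t_0$, taken from a fixed countable set, and an integer $N$ for which the rescaled ensemble $U(t_0)$ lies in $\cU_{t_0}$, with $\eta=1/3$. Theorem~\ref{th:drift}(i) gives the expansion, with velocity $Nv(W)$.

For each pair $(t_0,N)$, the ensembles $U(t_0)$ with $v(W)=0$ form a null set by Theorem~\ref{th:drift}(ii). It remains to note that preimages of null sets under the evolution are null. For $h=0$ the evolution map is a local diffeomorphism. For $h>0$ one step is a real analytic map of $\R^{dJ}$. Its derivative at a collapsed ensemble is the identity, so it is a local diffeomorphism outside a null set.
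\end{proof}

\subsection{Realization of Arbitrary Dynamics}

We say that a compact domain $D\subset\R^n$ with smooth boundary is a \emph{trapping region} of a vector field if the field points strictly inwards along $\partial D$.

\begin{theorem}\label{th:universal}
Assume~\eqref{eq:H}. The following holds for every $U_0$ in an open set of ensembles of full measure. Let $X$ be a smooth vector field on $\R^n$ with a trapping region $D$ that contains $0$ in its interior. Let $r\ge1$ and $\delta>0$. Then there are a compactly supported $q$ as in~\eqref{eq:model}, a neighborhood $\cU$ of $U_0$, a point $z_0\in\R^n$ and constants $\ell,\theta,\eps_0>0$ such that, for all $\eps\in(0,\eps_0]$ and all initial ensembles $U\in\cU$,
\[
\bar u(t)-\bigl(0,\ z_0+\ell\,p(\eps\theta\log t)\bigr)\longrightarrow0\qquad(t\to\infty).
\]
Here $p:[0,\infty)\to D$ is an orbit of a vector field $X_U$, which may also depend on $\eps$, and
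\[
|p(0)|<\delta,\qquad\|X_U-X\|_{C^r(D)}<\delta .
\]
\end{theorem}

We use the global center manifold theorem with asymptotic phase in the following form; see~\cite{Va} and~\cite[Section~6.1]{He}. Consider $(a,b)'=(-a,0)+g(a,b)$ on a product of Euclidean spaces, where $g\in C_b^\infty$ and $\sup|Dg|$ is below a threshold depending on $r$. Then the orbits on which $a$ is bounded for all real times fill the graph $a=\gamma(b)$ of a $C^r$ function. Moreover, every orbit stays for $s\ge0$ within distance $ce^{-s/2}|a(0)-\gamma(b(0))|$ of some orbit in this graph.

\begin{proof}
\emph{Step 1: generic ensembles.} We require that $U_0$ be admissible, that all $x^j$ be nonzero, that the $\zeta^j$ be distinct, and that the linear map
\begin{equation}\label{eq:onto}
(\R^k)^J\ni b\longmapsto\Bigl(C_{xb},\ (b^j\cdot x^j-b^1\cdot x^1)_{j\ge2}\Bigr)\in\R^{k\times k}\times\R^{J-1}
\end{equation}
be onto. Each condition fails only on an algebraic set, so it suffices to check that each of them holds somewhere. This is clear for the first two.

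If the rational function $\zeta^i-\zeta^j$ vanished identically for one pair $i\ne j$, it would do so for all pairs by symmetry. This is impossible for an admissible ensemble.

If~\eqref{eq:onto} is not onto, there are a matrix $\Theta$ and numbers $\lambda_j$, not all zero, with $\Theta\tilde x^j=\lambda_jx^j$ and $\sum_j\lambda_j=0$. Take an ensemble with $\bar x=0$ in which any $k$ of the $x^j$ are linearly independent. Then $\Theta$ has more than $k$ eigenvectors in general position, so $\Theta=\lambda I$ and all $\lambda_j=\lambda$. This forces $\lambda=0$. Hence~\eqref{eq:onto} is onto for this ensemble.

\emph{Step 2: the perturbation.} Let $w_0^j=(\omega_0^j,\zeta_0^j)$ be the standardization of $U_0$. Use~\eqref{eq:onto} with the target $(-I/\rho,0)$ and multiply the resulting vectors by $P^{-1/2}$. We obtain vectors $b^j$ such that
\begin{equation}\label{eq:b}
\rho\Cov(\omega_0,b)=-I,\qquad b^j\cdot\omega_0^j\ \text{ is independent of }j .
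\end{equation}
Since $\omega_0^j\ne0$, there are symmetric matrices $B_j$ with $B_j\omega_0^j=b^j$. Let $\chi^j=C_{w_0w_0}^{-1}\tilde w_0^j$, so that $\Cov(w_0,\chi)=I$. Fix a closed ball $D_1$ containing $D$ in its interior. Fix $\ell>0$ so small that the balls $\zeta_0^j+\ell D_1$ are disjoint. For a parameter $\theta>0$, choose a smooth, compactly supported, symmetric matrix function $B$ on $\R^n$ with
\[
B(\zeta_0^j+\ell p)=B_j+\frac{2\theta\ell}{\rho|\omega_0^j|^2}\,\bigl(\chi^j\cdot(0,X(p))\bigr)\,I,\qquad p\in D_1 .
\]
Let $q(x,z)$ be $x^TB(z)x$ times a cutoff in $x$ which equals one near the origin.

\emph{Step 3: the drift equation.} Write the points of $\cM$ as
\[
w^j=e^j+(\theta a,\ell p),
\]
where $e\in\cM$ has the same mean as $w_0$ and $(a,p)\in\R^k\times\R^n$. Under~\eqref{eq:drift}, $e$ is constant. The pair $(a,p)$ follows a smooth field $Y_e$, which depends smoothly on $e$. For $e=w_0$ and $p\in D_1$,
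\[
q_2(w^j)=b^j\cdot\omega_0^j+2\theta\,b^j\cdot a+\theta^2a^TB_ja
+\frac{2\theta\ell}\rho\bigl(\chi^j\cdot(0,X(p))\bigr)\frac{|\omega_0^j+\theta a|^2}{|\omega_0^j|^2}.
\]
By~\eqref{eq:b} the first term does not contribute to the covariance. So $Y_{w_0}$ is the system
\begin{equation}\label{eq:slow}
a'=-a+\theta F_1(a,p,\theta),\qquad p'=\theta\bigl(X(p)+F_2(a,p,\theta)\bigr),
\end{equation}
where $F_1,F_2$ are smooth up to $\theta=0$ and vanish at $a=0$. Fix a small $a_0\in(0,1)$. For all small $\theta$, this field points strictly into $\mathcal R=\{|a|\le a_0\}\times D$ along both parts of its boundary.

\emph{Step 4: reduction.} Multiply $Y_e-(-a,0)$ by a fixed cutoff which equals one on $\mathcal R$ and is supported in $\{|a|\le1\}\times D_1$. For $e=w_0$ the product is $O(\theta)$ in $C^1$. Fix $\theta$ so small that this is below half the threshold of the center manifold theorem. Now append local coordinates of $e$ near $w_0$ as variables with zero velocity. After magnifying these coordinates and cutting off in them, the extended system is below the threshold too.

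We obtain invariant graphs $a=\gamma(p,e)$, jointly of class $C^r$. Since $\{a=0\}$ is invariant for $e=w_0$, we have $\gamma(\cdot,w_0)=0$. Write the motion on the graph as $p'=\theta X_e(p)$. By~\eqref{eq:slow}, $X_e\to X$ in $C^r(D)$ as $e\to w_0$. Choose a compact neighborhood $\mathcal E$ of $e=w_0$ on which $\|X_e-X\|_{C^r(D)}<\delta$, the set $D$ traps $X_e$, and $\mathcal R$ is positively invariant for $Y_e$.

Apply Theorem~\ref{th:drift} with $t_0=1$, with $\cD=\{e\in\mathcal E,\ (a,p)\in\mathcal R\}$, and with $\eta$ so small that $U_0\in\cU_1$. If $\cU$ and $\eps_0$ are small, then $W(U)$ is as close to $w_0$ as we wish. The orbit of $W(U)$ is therefore asymptotic to an orbit on the graph which starts over $D\cap\{|p|<\delta\}$. Since $\bar\zeta=\bar\zeta_0+\ell p$, the theorem follows with $z_0=\bar\zeta_0$ and $X_U=X_e$, where $e$ is determined by $W(U)$.
\end{proof}

By a \emph{hyperbolic attractor} we mean a compact, transitive, uniformly hyperbolic invariant set without equilibria which is asymptotically stable and in which periodic orbits are dense. We need two classical facts. First, every $C^1$--close field has a nearby, orbit equivalent hyperbolic attractor, whose basin contains any given compact subset of the original basin~\cite{FH}. Second, for a $C^2$ flow the time averages of Lebesgue almost every point in the basin converge to a measure whose support is the whole attractor~\cite{BR}.

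\begin{corollary}\label{co:chaos}
In Theorem~\ref{th:universal}, suppose that $0$ lies in the basin of a hyperbolic attractor $\mathcal A\subset D$ of $X$. Then the choices can be made so that, for every $\eps\in(0,\eps_0]$,
\begin{itemize}
\item[(i)] for every $U\in\cU$ the solution is bounded and $\bar u(t)$ does not converge;
\item[(ii)] for almost every $U\in\cU$ the set of limit points of $\bar u(t)$ is homeomorphic to $\mathcal A$.
\end{itemize}
In particular this set can be a closed curve if $n\ge2$, and a strange attractor if $n\ge3$.
\end{corollary}

\begin{proof}
The linearization of~\eqref{eq:slow} along $\{a=0\}$ is block triangular, and its $a$--block is uniformly contracting. Hence $\{0\}\times\mathcal A$ is a hyperbolic attractor of $Y_{w_0}$. After shrinking $\mathcal E$, each $Y_e$ has an equivalent attractor $\mathcal A_e\subset\mathcal R$, whose basin contains a fixed neighborhood of $(a,p)=0$. We may assume that the $(a,p)$--component of $W(U)$ lies in that neighborhood.

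The set $\mathcal A_e$ consists of bounded orbits. So it lies in the graph of $\gamma(\cdot,e)$, and the projection $(a,p)\mapsto p$ is injective on it. The limit set of $\bar u$ is an affine copy of the projected limit set of the orbit of $W(U)$. This is also true for $h>0$, because $\log(t+h)-\log t\to0$. Since $\mathcal A_e$ contains no equilibrium, (i) follows. For each $e$, almost every point of the basin has limit set $\mathcal A_e$. Fubini's theorem and Theorem~\ref{th:drift}(ii) give~(ii).

For the last assertion take a hyperbolic attracting cycle in $\R^2$, or a suspension of Plykin's attractor~\cite{Pl} in a solid torus of $\R^3$, and add contracting directions.
\end{proof}

\section{Surjective Models and the Threshold of Robustness}\label{sec:surj}

A surjective model has $\rho=0$, so Section~\ref{sec:destab} does not apply. All its $C^1$--small perturbations satisfy $|\nabla\Phi|^2\ge\mu_0\Phi$. Thus~\eqref{eq:PL} holds, and every critical point fits the data exactly. If $G$ has a kernel, the EKI can nevertheless fail to find one.

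\subsection{Wrong Equilibria}

\begin{proposition}\label{pr:stall}
Let $G$ be surjective and not injective. Let $u^\circ\in\R^d$, $r\ge2$ and $\delta>0$. There are $f_0\in C_b^\infty$ with $\|f_0\|_{C^r}<\delta$, a $C^2$--neighborhood of $f_0$, and a nonempty open set of initial ensembles with the following property. For all $f$ in this neighborhood and all ensembles in this set, the solution of~\eqref{eq:EKI} converges exponentially, and the limit of $\bar u$ is within $\delta$ of $u^\circ$.
\end{proposition}

\begin{proof}
Take a unit vector $v\in\ker G$ and let $u_*^j=u^\circ+(j-\frac{J+1}2)v$. Since $J\ge K+2$, there are arbitrarily small $b^j\in\R^K$ with $\sum_jj\,\tilde b^j=0$ and $C_{bb}>0$. Using fixed cutoffs, let $f_0$ equal $b^j$ near $u_*^j$. For $f=f_0$, the ensemble $U_*$ has $M=0$ and $C_{\G\G}=C_{bb}$.

Near $(U_*,f_0)$ we have $|\dot U|\le c|M|$ and
\[
\dot M=-MTC_{\G\G}-MTM^TG^T+\Cov(u,Df(u)\dot u)+O(|M|^2).
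\]
Since $Df_0=0$ near each $u_*^j$, this equals $-MS_*$ up to an arbitrarily small multiple of $|M|$, where $S_*=C_{bb}(I+hC_{bb})^{-1}$. We have $S_*>0$ and $hS_*<I$. Thus $|M|_F$ decays at a uniform exponential rate while $U$ stays in a fixed small neighborhood of $U_*$. During this time the ensemble moves by at most $c|M(1)|$. This bound is arbitrarily small when $(U(1),f)$ is close to $(U_*,f_0)$. So the ensemble never leaves the neighborhood, and it converges.
\end{proof}

\subsection{Prescribed Motion of the Observed Variables}

Let $G$ be any non--injective model. Choose linear coordinates $u=(p,s)\in\R^{d-1}\times\R$ in which $Gu$ does not depend on $s$, and write $Gu=Gp$.

\begin{theorem}\label{th:exact}
Let $h=0$, let $X\in C_b^\infty$ be a vector field on $\R^{d-1}$, and let $r\ge1$ and $\delta>0$. There is $f\in C_b^\infty$ with $\|f\|_{C^r}<\delta$ and the following property. For every forward orbit $p(\tau)$ of $X$ along which $|y-Gp|\ge\delta$, there are an admissible solution of~\eqref{eq:EKI} and an increasing bijection $\tau:[1,\infty)\to[0,\infty)$ such that
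\[
\bar u(t)=\bigl(p(\tau(t)),\ \tfrac12e^{-\tau(t)}\bigr),\qquad\bar\G(t)=Gp(\tau(t)).
\]
\end{theorem}

Taking $X$ constant with $GX\ne0$, we obtain solutions with $\Phi(\bar u(t))\to\infty$.

\begin{proof}
We first construct a family of ensembles parametrized by their mean $m=(p,s)$ in $\Omega=\{|s|\le1\}$. We then define $f$ so that this family is invariant.

\emph{Step 1: the ensembles.} Choose $e^1,\dots,e^J\in\R^d$ with mean zero and covariance $C_*>0$, whose last components differ by at least $4$, and with $|Ge^j|\le\eta$. This is possible for every $\eta>0$, by shrinking the first $d-1$ components. Let $\chi$ be smooth and nonnegative, equal to zero on $[0,\delta/2]$ and to one on $[\delta,\infty)$. On $\Omega$ define
\[
Y=(X(p),-s),\qquad g=y-Gp,\qquad\lambda=\chi(|g|)e^{-1/s^2},\qquad b=\frac{\lambda\,YY^T}{|g|^2}.
\]
Let $\psi_\tau$ be the flow of $Y$. For $\tau\ge0$ it maps $\Omega$ into $\{|s|\le e^{-\tau}\}$, and its derivatives of each fixed positive order grow at most exponentially in $\tau$. Hence
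\begin{equation}\label{eq:flat}
\int_0^\infty\|F\circ\psi_\tau\|_{C^i(\Omega)}\,\dd\tau<\infty\quad\text{for all }i,\quad\text{whenever }F\in e^{-1/s^2}C_b^\infty(\Omega).
\end{equation}
For $\eps\in(0,1]$ we may therefore define
\[
\mathsf C=C_*+2\eps\int_0^\infty b\circ\psi_\tau\,\dd\tau\ \ge\ C_*,\qquad N=b\,\mathsf C^{-1},
\]
\[
L=I+\sum_{i\ge1}\eps^i\int_{0<\tau_1<\dots<\tau_i}(N\circ\psi_{\tau_1})\cdots(N\circ\psi_{\tau_i})\,\dd\tau_1\cdots\dd\tau_i .
\]
Estimate~\eqref{eq:flat} holds for $N$ uniformly in $\eps$, and the ordered integration contributes a factor $1/i!$. So $L\in C_b^\infty(\Omega)$, and $L\to I$ with all derivatives as $\eps\to0$.

Along the orbits of $Y$ we have $\mathsf C'=-2\eps b$ and $L'=-\eps NL$. Both $\mathsf C$ and $LC_*L^T$ therefore solve $Z'=-\eps(NZ+ZN^T)$. This equation has integrable coefficients, and both solutions tend to $C_*$. Hence $\mathsf C=LC_*L^T$. The ensemble
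\[
u^j(m)=m+L(m)e^j
\]
thus has mean $m$ and covariance $\mathsf C(m)>0$.

\emph{Step 2: the model.} Let $A=\eps\lambda\,gY^T\mathsf C^{-1}/|g|^2$. This function lies in $C_b^\infty(\Omega)$ and tends to zero with all derivatives as $\eps\to0$. For small $\eps$ the maps $u^j:\Omega\to\R^d$ are embeddings with disjoint images, and they are $C^r$--close to translations. Fix a cutoff $\kappa(s)$ which equals one for $|s|\le1/2$ and vanishes for $|s|\ge3/4$. Define
\[
f(u^j(m))=\kappa(s)\,(A(m)-G)L(m)e^j,
\]
and $f=0$ elsewhere. Then $f\in C_b^\infty$, and $\limsup_{\eps\to0}\|f\|_{C^r}\le c\eta$ with $c$ independent of $\eta$. Choosing first $\eta$ and then $\eps$, we obtain $\|f\|_{C^r}<\delta$.

\emph{Step 3: invariance.} For $|s|\le1/2$ we have $\G(u^j(m))=Gm+ALe^j$. Hence $\bar\G=Gm$ and $M=\mathsf CA^T=\eps\lambda Yg^T/|g|^2$. The right--hand side of~\eqref{eq:EKI} is
\[
M(g-ALe^j)=\eps\lambda\,(Y-\eps NLe^j)=Du^j(m)\,[\eps\lambda Y].
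\]
So $u^j(m(t))$ solves~\eqref{eq:EKI} whenever $\dot m=\eps\lambda(m)Y(m)$. Starting from $m=(p(0),1/2)$, we obtain the stated solution, with $\dot\tau=\eps\exp(-4e^{2\tau})$ and $\tau(1)=0$.
\end{proof}

The solutions just constructed lie in a $d$--dimensional submanifold of $\R^{dJ}$. We make no claim about their stability.

\subsection{Characterization of the Robust Models}

\begin{theorem}\label{th:iff}
Let $G\ne0$, $y\in\R^K$ and $J\ge d+1$. For every $h\ge0$, the EKI~\eqref{eq:EKI} is robust at $(G,y)$ if and only if $G$ is injective. For every $\beta<0$, the relaxed flow~\eqref{eq:relaxed} is robust at $(G,y)$.
\end{theorem}

\begin{proof}
The positive statements follow from Proposition~\ref{pr:stable}. Now let $G$ be non--injective. If $G$ is surjective, apply Proposition~\ref{pr:stall} with $Gu^\circ\ne y$ and small $\delta$. The limit of the mean then has nonzero misfit, so it is not a minimizer. If $y\notin\ran G$, apply Theorem~\ref{th:escape}. In the remaining case $y\in\ran G\ne\R^K$. We first add to the model an arbitrarily small nonzero constant orthogonal to $\ran G$. This amounts to moving $y$ out of the range, and Theorem~\ref{th:escape} applies again.
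\end{proof}

\section{Discussion and conclusions}\label{sec:concl}

The sensitivity of the EKI to the forward model, anticipated in~\cite{AHV}, is real. However, neither the degeneracy of collapsed ensembles nor the continuous limit accounts for the loss of convergence. Injective models have the same degeneracy and are robust, while non--injective models fail for every step size. The cause is the absence of collapse in the unobserved directions. There the empirical covariances never become derivatives, and the motion need not resemble a gradient flow.

Consequently, smoothness, near--linearity and the Polyak--\L{}ojasiewicz inequality do not imply convergence of the unregularized method, even for bounded solutions and almost all initial ensembles. In continuous time, relaxation towards the mean closes this gap without changing the objective. For $\beta\le0$ the condition $\beta<\lambda_{\min}(G^TG)$, used in~\cite{AHV} in the linear analysis, is exactly the condition for robustness.

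The scope of these results should be kept in mind. The perturbations~\eqref{eq:model} preserve a flat set of minimizers and are not generic. In Section~\ref{sec:destab} the misfit does converge, and the drift of the estimator is logarithmically slow, so a run with early stopping sees only part of it. We have not treated perturbed observations. It also remains open whether small perturbations of a surjective model can make the mean fail to converge for an open set of initial ensembles.

\begin{thebibliography}{99}
\bibitem{AHV} D.~Armbruster, M.~Herty, G.~Visconti. A stabilization of a continuous limit of the ensemble Kalman inversion. \emph{SIAM J. Numer. Anal.} 60, 2022. arXiv:2006.15390.
\bibitem{BR} R.~Bowen, D.~Ruelle. The ergodic theory of Axiom A flows. \emph{Invent. Math.} 29, 1975.
\bibitem{BW} L.~Bungert, P.~Wacker. Complete deterministic dynamics and spectral decomposition of the linear ensemble Kalman inversion. \emph{SIAM/ASA J. Uncertain. Quantif.} 11, 2023.
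\bibitem{CST} N.~K. Chada, A.~M. Stuart, X.~T. Tong. Tikhonov regularization within ensemble Kalman inversion. \emph{SIAM J. Numer. Anal.} 58, 2020.
\bibitem{CT} N.~K. Chada, X.~T. Tong. Convergence acceleration of ensemble Kalman inversion in nonlinear settings. \emph{Math. Comp.} 91, 2022.
\bibitem{CHMW} B.~Che, D.~Z. Huang, X.~Mao, W.~Wang. Enhancing exploration in ensemble Kalman inversion via covariance inflation and projected dropout. arXiv:2611.19845, 2026.
\bibitem{DLL} Z.~Ding, Q.~Li, J.~Lu. Ensemble Kalman inversion for nonlinear problems: weights, consistency, and variance bounds. \emph{Found. Data Sci.} 3, 2021.
\bibitem{ESS} O.~G. Ernst, B.~Sprungk, H.-J. Starkloff. Analysis of the ensemble and polynomial chaos Kalman filters in Bayesian inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.} 3, 2015.
\bibitem{FH} T.~Fisher, B.~Hasselblatt. \emph{Hyperbolic Flows}. European Mathematical Society, 2019.
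\bibitem{He} D.~Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Math. 840, Springer, 1981.
\bibitem{HPV} M.~Herty, P.~Porretta, G.~Visconti. Ensemble Kalman inversion as an inertial interacting particle system. arXiv:2606.06121, 2026.
\bibitem{HV} M.~Herty, G.~Visconti. Kinetic methods for inverse problems. \emph{Kinet. Relat. Models} 12, 2019.
\bibitem{ILS} M.~A. Iglesias, K.~J.~H. Law, A.~M. Stuart. Ensemble Kalman methods for inverse problems. \emph{Inverse Problems} 29, 2013.
\bibitem{Ka} G.~S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.} 19, 1991.
\bibitem{LWA} Z.~Li, T.~Wang, S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.
\bibitem{Pl} R.~V. Plykin. Sources and sinks of A--diffeomorphisms of surfaces. \emph{Math. USSR Sb.} 23, 1974.
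\bibitem{Po} P.~Pol\'a\v{c}ik. Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. \emph{J. Differential Equations} 89, 1991.
\bibitem{Pol} B.~T. Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Comput. Math. Math. Phys.} 3, 1963.
\bibitem{QB} E.~Qian, C.~Beattie. The fundamental subspaces of ensemble Kalman inversion. arXiv:2409.08862, 2024.
\bibitem{SS} C.~Schillings, A.~M. Stuart. Analysis of the ensemble Kalman filter for inverse problems. \emph{SIAM J. Numer. Anal.} 55, 2017.
\bibitem{Sm} S.~Smale. On the differential equations of species in competition. \emph{J. Math. Biol.} 3, 1976.
\bibitem{Va} A.~Vanderbauwhede. Centre manifolds, normal forms and elementary bifurcations. \emph{Dynamics Reported} 2, 1989.
\bibitem{We} S.~Weissmann. Gradient flow structure and convergence analysis of the ensemble Kalman inversion for nonlinear forward models. \emph{Inverse Problems} 38, 2022.
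\end{thebibliography}

\end{document}
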